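\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mo}{Mo}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vh}{\boldsymbol h}
\newcommand{\vzero}{\boldsymbol 0}
\newcommand{\self}{\mathrm{self}}
\numberwithin{equation}{section}

\begin{document}
\title{On a Short Proof of the Instance-Specific Sharp Rates\\
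for Constrained Least Squares Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shang's matching upper and lower bounds for the risk
of least squares over an $\ell_q$ ellipsoid in the Gaussian sequence model. It
rests on two elementary facts. First, a signed square root of the duality gap
at a fixed penalty level is a $1$-Lipschitz function of the data. Second, the
error of a scalar shrinkage rule is determined within a factor $3$ whenever the
noise opposes the signal. The proof needs no data-dependent Lagrange multiplier,
and the only probabilistic result it quotes is the Gaussian Poincar\'e
inequality. The same argument covers $\ell_1$ balls, the bodies
$kB_1^N\cap B_\infty^N$, and symmetric noise with a Poincar\'e inequality.
\end{abstract}

\section{Introduction}

Let $T$ be a closed convex subset of $\bR^N$, and suppose that a fixed signal
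$\bbeta^\star\in T$ is observed as $\vy=\bbeta^\star+\bxi$, with
$\bxi\sim\mathcal N(\vzero,\sigma_\xi^2I_N)$ and $\sigma_\xi>0$. Write $\Pi$ for
the Euclidean projection onto $T$. An \emph{instance-specific sharp rate} for the
constrained least squares estimator (LSE) is a quantity
$r_\star=r_\star(T,\bbeta^\star,\sigma_\xi)$ with
\begin{equation*}
 \bE\|\hat\bbeta-\bbeta^\star\|_2^2\asymp r_\star^2,
 \qquad\text{where}\quad \hat\bbeta=\Pi\vy .
\end{equation*}

Chatterjee \cite{Cha14} showed that the maximizer of
\begin{equation*}
 t\mapsto\bE\sup\bigl\{\langle\bxi,\bbeta-\bbeta^\star\rangle:
 \bbeta\in T,\ \|\bbeta-\bbeta^\star\|_2\le t\bigr\}-\tfrac12t^2
\end{equation*}
is such a rate once it exceeds a constant multiple of $\sigma_\xi$. This
maximizer is hard to evaluate; see \cite{WFW20} for Euclidean ellipsoids. For
$\ell_q$ balls, Aolaritei, Jordan, Pathak and Ulichney \cite{AJPU25} obtained
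lower bounds at certain sparse signals by estimating the random Lagrange
multiplier of the projection. The main theorem of Shang
\cite[Theorem~2]{Sha26} gives an explicit rate at every signal of every $\ell_q$
ellipsoid, valid when $r_\star\gtrsim_q\sigma_\xi$. Its proof, the only one we
know, also goes through the random multiplier, and shows that $\vy$ concentrates
near one of its level sets. The purpose of the present work is the following.
\begin{framed}
\noindent To prove Shang's theorem in full from strong convexity and one
application of the Poincar\'e inequality, without introducing the random
multiplier.
\end{framed}
\noindent We also recover Theorems~3 and~4 and Remark~1 of \cite{Sha26}. The
results of that paper on isotonic regression have an independent proof and are
not revisited here.

\subsection{Structure of this work}
Section~\ref{sec:main} states the theorems and compares the two proofs.
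Section~\ref{sec:proof} contains the whole proof for the ellipsoid. The two
appendices treat the other bodies and non-Gaussian noise.

\subsection{Notation}
The unit ball of $\|\cdot\|_q$ is $B_q^N$, the coordinates of $\vx$ are $x_j$,
and $\sign(0)=0$. The symbols $\asymp$ and $\gtrsim$ hide positive absolute
constants, which may depend on $q$ when $q$ appears as a subscript.

\section{Main Results}\label{sec:main}

Each constraint set below has the form
\begin{equation}\label{eq:T}
 T=\{\bbeta\in K:\Psi(\bbeta)\le0\},\qquad \vzero\in K,\qquad
 \Psi(\vzero)=\min\Psi<0,
\end{equation}
with $K\subset\bR^N$ closed and convex and $\Psi:\bR^N\to\bR$ convex. For
$\lambda\ge0$ put
\begin{equation*}
 L_\lambda(\vx,\bbeta)=\tfrac12\|\vx-\bbeta\|_2^2+\lambda\Psi(\bbeta),\qquad
 \Mo(\lambda,\vx)=\min_{\bbeta\in K}L_\lambda(\vx,\bbeta),\qquad
 P_\lambda\vx=\argmin_{\bbeta\in K}L_\lambda(\vx,\bbeta).
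\end{equation*}
Following \cite{Sha26}, define the \emph{self-regularization strength}
$\lambda_\self$ by
\begin{equation}\label{eq:self}
 d_\lambda(\vx)=L_\lambda(\vx,\Pi\vx)-\Mo(\lambda,\vx),\qquad
 \lambda_\self=\argmin_{\lambda\ge0}\bE d_\lambda(\vy).
\end{equation}

\paragraph{$\ell_q$ ellipsoid.}
Take $1<q<\infty$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_N)$ with all
$\sigma_j>0$. The set $T=\Sigma^{1/2}B_q^N$ corresponds to $K=\bR^N$ and
$\Psi(\bbeta)=\frac1q(\|\Sigma^{-1/2}\bbeta\|_q^q-1)$. The $j$th coordinate of
$P_\lambda\vx$ is then $\eta_{\lambda,j}(x_j)$, where
\begin{equation*}
 \eta_{\lambda,j}(t)=\argmin_{s\in\bR}
 \Bigl\{\tfrac12(t-s)^2+\tfrac\lambda q\sigma_j^{-q/2}|s|^q\Bigr\}.
\end{equation*}

\begin{Theorem}[{\cite[Theorem~2]{Sha26}}]\label{th:q}
The minimizer $\lambda_\self$ exists, is unique and positive, and is the only
$\lambda\ge0$ with
\begin{equation}\label{eq:calq}
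 \sum_{j=1}^N\sigma_j^{-q/2}\bE|\eta_{\lambda,j}(y_j)|^q
 =\bE\min\Bigl\{1,\sum_{j=1}^N\sigma_j^{-q/2}|y_j|^q\Bigr\}.
\end{equation}
Set
\begin{equation*}
 r_\star^2=\sum_{j=1}^N\min\Bigl\{|\beta_j^\star|^2,
 \frac{\lambda_\self^2}{\sigma_j^q}|\beta_j^\star|^{2q-2}\Bigr\}
 +\sum_{j=1}^N\min\Bigl\{\sigma_\xi^2,
 \Bigl(\frac{\sigma_j^{q/2}\sigma_\xi}{\lambda_\self}\Bigr)^{2/(q-1)}\Bigr\}.
\end{equation*}
For some $c,C,C'>0$ depending only on $q$,
\begin{equation}\label{eq:conclusion}
 r_\star\ge C'\sigma_\xi\quad\Longrightarrow\quad
 cr_\star^2\le\bE\|\hat\bbeta-\bbeta^\star\|_2^2\le Cr_\star^2 .
\end{equation}
\end{Theorem}

\paragraph{$\ell_1$ ball and $k$-interpolated body.}
Take $\rho>0$, $R\in(0,\infty]$, $K=\{\bbeta:\|\bbeta\|_\infty\le R\}$ and
$\Psi(\bbeta)=\|\bbeta\|_1-\rho$. The choice $R=\infty$ gives $T=\rho B_1^N$,
and $(\rho,R)=(k,1)$ gives $T=kB_1^N\cap B_\infty^N$. Here $P_\lambda$ applies
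$\eta_\lambda(t)=\sign(t)\min\{R,(|t|-\lambda)_+\}$ to each coordinate.

\begin{Theorem}[{\cite[Theorems~3 and~4]{Sha26}}]\label{th:1}
The minimizer $\lambda_\self$ exists, is unique, and is the only $\lambda\ge0$
with
\begin{equation}\label{eq:cal1}
 \sum_{j=1}^N\bE|\eta_\lambda(y_j)|
 =\bE\min\Bigl\{\rho,\sum_{j=1}^N\min\{R,|y_j|\}\Bigr\}.
\end{equation}
Moreover, \eqref{eq:conclusion} holds with absolute constants for
\begin{equation*}
 r_\star^2=\sum_{j=1}^N\min\Bigl\{\min\{|\beta_j^\star|^2,\lambda_\self^2\}
 +\sigma_\xi^2,\ |\beta_j^\star|^2+\bE\,\eta_{\lambda_\self}(\xi_j)^2\Bigr\}.
\end{equation*}
\end{Theorem}

\subsection{Comments}

\begin{Remark}[{\cite[Remark~1]{Sha26}}]\label{rem:noise}
Both theorems extend to symmetric $\bxi$ with covariance $\sigma_\xi^2I_N$ such
that $\Var f(\bxi)\le C_{\mathrm P}\sigma_\xi^2\,\bE\|\nabla f(\bxi)\|_2^2$ for
all smooth Lipschitz $f$. The constants then depend on $C_{\mathrm P}$ as well.
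In Theorem~\ref{th:q}, $\lambda_\self$ may now vanish, and $1/0$ is read as
$+\infty$.
\end{Remark}

We keep the overall plan of \cite{Sha26}. One shows that the surrogate
$\tilde\bbeta=P_{\lambda_\self}\vy$ is within $\sigma_\xi$ of $\hat\bbeta$ in
$L^2$, by testing \eqref{eq:self} at a convenient level $\lambda_0$. One then
computes the risk of $\tilde\bbeta$ coordinate by coordinate. Both steps are
carried out differently here.

\emph{The comparison.} In \cite{Sha26} the multiplier is constructed from the
KKT conditions and shown to be unique and continuous in the data
(Proposition~2, Lemmas~8 and~13 there). Next, $d_\lambda$ is bounded by the
distance to a level set of the multiplier (Lemma~3). A good level set is then
supplied by Gromov's waist theorem \cite{Gro03} or, at the cost of a factor
$2$, by the Poincar\'e and mean--median inequalities (Lemma~11). We instead apply
the Poincar\'e inequality directly to a signed square root of the duality gap.
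Only weak duality is involved, and the argument applies unchanged to every set
\eqref{eq:T}. It also removes the factor $2$. Finally, $\lambda_\self$ is
identified without Danskin's theorem or any differentiation in $\lambda$.

\emph{The surrogate.} The upper bound of \cite[Section~3.4]{Sha26} and the lower
bound of \cite[Lemmas~4--6]{Sha26} are replaced by one pointwise estimate,
Lemma~\ref{lem:scalar} below.

Several ingredients have precedents. The inequalities \eqref{eq:chain}, and
\eqref{eq:step} at points where the gap is zero, come from
\cite[Lemmas~2 and~3]{Sha26}. Attaching a sign before applying the Poincar\'e
inequality is done there for a distance function (Lemma~11), and the estimates
on $\eta_{\lambda,j}$ that we reprove in Section~\ref{sec:end} are its Lemma~15.
The Lipschitz bound for a square root is in the spirit of Glaeser's inequality
\cite{Gla63}. For soft thresholding in Gaussian noise, two-sided bounds like
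Lemma~\ref{lem:scalar} are classical \cite[Chapter~8]{Joh19}.

\section{Exemplar of the analysis: \texorpdfstring{$\ell_q$}{lq} ellipsoid}
\label{sec:proof}

Until Section~\ref{sec:end}, the set $T$ may be any set of the form
\eqref{eq:T}.

\subsection{Preliminaries}

We use two standard facts. Since $L_\lambda(\vx,\cdot)$ is $1$-strongly convex,
\begin{equation}\label{eq:sc}
 L_\lambda(\vx,\bbeta)\ge\Mo(\lambda,\vx)+\tfrac12\|\bbeta-P_\lambda\vx\|_2^2
 \qquad\text{for all }\bbeta\in K .
\end{equation}
By the Gaussian Poincar\'e inequality \cite[Section~3.7]{BLM13},
\begin{equation}\label{eq:poincare}
 \Var f(\vy)\le\sigma_\xi^2
 \qquad\text{for every $1$-Lipschitz }f:\bR^N\to\bR .
\end{equation}
Comparing $P_\lambda\vx$ with the competitor $\vzero$ gives
\begin{equation}\label{eq:zero}
 \|\vx-P_\lambda\vx\|_2\le\|\vx\|_2,\qquad
 \lambda\Psi(P_\lambda\vx)\le\Mo(\lambda,\vx)
 \le\tfrac12\|\vx\|_2^2+\lambda\Psi(\vzero).
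\end{equation}
Being the unique and locally bounded minimizer of a jointly continuous function,
$P_\lambda\vx$ is continuous in $(\lambda,\vx)$. Hence so is $\Mo(\lambda,\vx)$.

\subsection{The signed duality gap: from the LSE to the surrogate}

Let $G_\lambda(\vx)=\dist^2(\vx,T)-2\Mo(\lambda,\vx)$, which is twice the
duality gap. From \eqref{eq:sc} with $\bbeta=\Pi\vx$, and from
$\Psi(\Pi\vx)\le0$,
\begin{equation}\label{eq:chain}
 \|\Pi\vx-P_\lambda\vx\|_2^2\le2d_\lambda(\vx)\le G_\lambda(\vx).
\end{equation}
We give its square root a sign that records whether the penalty is too weak or
too strong:
\begin{equation*}
 s_\lambda(\vx)=\sign\bigl(\Psi(P_\lambda\vx)\bigr)\sqrt{G_\lambda(\vx)} .
\end{equation*}

\begin{Lemma}\label{lem:gap}
For every $\lambda\ge0$, the function $s_\lambda$ is $1$-Lipschitz and
$s_\lambda^2=G_\lambda$. Moreover, $\bE s_{\lambda_0}(\vy)=0$ for some
$\lambda_0\ge0$.
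\end{Lemma}

\begin{proof}
If $\Psi(P_\lambda\vx)=0$, then $P_\lambda\vx\in T$ and
$2\Mo(\lambda,\vx)=\|\vx-P_\lambda\vx\|_2^2\ge\dist^2(\vx,T)$, so
$G_\lambda(\vx)=0$. Hence $s_\lambda^2=G_\lambda$, and $s_\lambda(\vx)$ is
continuous in $(\lambda,\vx)$.

\emph{Lipschitz bound.} For $\vh\in\bR^N$ and $\bbeta\in K$, \eqref{eq:sc} gives
\begin{align*}
 2L_\lambda(\vx+\vh,\bbeta)
 &=2L_\lambda(\vx,\bbeta)+2\langle\vh,\vx-\bbeta\rangle+\|\vh\|_2^2\\
 &\ge2\Mo(\lambda,\vx)+2\langle\vh,\vx-P_\lambda\vx\rangle
   +\|\vh+P_\lambda\vx-\bbeta\|_2^2 .
\end{align*}
Drop the last term, minimize over $\bbeta$, and subtract the result from
$\dist^2(\vx+\vh,T)\le\|\vx+\vh-\Pi\vx\|_2^2$. With \eqref{eq:chain} this yields
\begin{equation}\label{eq:step}
 G_\lambda(\vx+\vh)\le G_\lambda(\vx)+2\langle\vh,P_\lambda\vx-\Pi\vx\rangle
 +\|\vh\|_2^2\le\bigl(\sqrt{G_\lambda(\vx)}+\|\vh\|_2\bigr)^2 .
\end{equation}
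Thus $|s_\lambda|$ is $1$-Lipschitz. So is $s_\lambda$: if it has opposite signs
at two points, split the segment between them at a zero of $s_\lambda$.

\emph{Centering.} We have $s_0\ge0$, because $P_0\vx\in T$ forces
$P_0\vx=\Pi\vx$ and $G_0(\vx)=0$. As $\lambda\to\infty$, \eqref{eq:zero} shows
that $\Mo(\lambda,\vx)\to-\infty$ and that eventually $\Psi(P_\lambda\vx)<0$, so
$s_\lambda(\vx)\to-\infty$. Since $\vzero\in T$, \eqref{eq:zero} also gives
$G_\lambda(\vx)\le\|\vx\|_2^2-2\lambda\Psi(P_\lambda\vx)$, whence
\begin{equation}\label{eq:dom}
 -\sqrt{\|\vx\|_2^2+2\lambda|\Psi(\vzero)|}\le s_\lambda(\vx)\le\|\vx\|_2 .
\end{equation}
Therefore $\lambda\mapsto\bE s_\lambda(\vy)$ is continuous by dominated
convergence, is nonnegative at $0$, and tends to $-\infty$ by Fatou's lemma. It
must vanish somewhere.
\end{proof}

\begin{Proposition}\label{prop:compare}
If $\lambda$ minimizes $\bE d_\lambda(\vy)$, then
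$\bE\|\hat\bbeta-P_\lambda\vy\|_2^2\le\sigma_\xi^2$.
\end{Proposition}

\begin{proof}
By \eqref{eq:chain}, Lemma~\ref{lem:gap} and \eqref{eq:poincare},
\begin{equation*}
 \bE\|\hat\bbeta-P_\lambda\vy\|_2^2\le2\bE d_\lambda(\vy)
 \le2\bE d_{\lambda_0}(\vy)\le\bE\,s_{\lambda_0}(\vy)^2
 =\Var s_{\lambda_0}(\vy)\le\sigma_\xi^2 .\qedhere
\end{equation*}
\end{proof}

\subsection{Surrogate estimator}

The next lemma identifies the penalty level of the surrogate. The one after it
gives the risk of a single coordinate.

\begin{Lemma}\label{lem:cal}
Suppose that exactly one $\lambda\ge0$ satisfies
\begin{equation}\label{eq:cal}
 \bE\Psi(P_\lambda\vy)=\bE\min\{0,\Psi(P_0\vy)\}.
\end{equation}
Then this $\lambda$ is the unique minimizer in \eqref{eq:self}.
\end{Lemma}

\begin{proof}
The right side of \eqref{eq:cal} is $\bE\Psi(\hat\bbeta)$. Indeed, if
$P_0\vy\in T$ then $\hat\bbeta=P_0\vy$. If not, then $\Psi(\hat\bbeta)=0$, since
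otherwise $\hat\bbeta$ would minimize $\|\vy-\cdot\|_2^2$ on $K$ locally, hence
globally. For $\mu\ge0$, \eqref{eq:sc} gives
\begin{equation*}
 \tfrac12\|P_\lambda\vy-P_\mu\vy\|_2^2\le L_\mu(\vy,P_\lambda\vy)-\Mo(\mu,\vy)
 =d_\mu(\vy)-d_\lambda(\vy)
  +(\mu-\lambda)\bigl(\Psi(P_\lambda\vy)-\Psi(\hat\bbeta)\bigr).
\end{equation*}
The last term has mean zero, and $d_\mu(\vy)$, $d_\lambda(\vy)$ are integrable
by \eqref{eq:chain} and \eqref{eq:dom}. So
$\bE d_\mu(\vy)\ge\bE d_\lambda(\vy)$. Equality forces $P_\mu\vy=P_\lambda\vy$
almost surely, in which case $\mu$ solves \eqref{eq:cal} and $\mu=\lambda$.
\end{proof}

\begin{Lemma}\label{lem:scalar}
Let $\eta,\theta:\bR\to\bR$ be odd and nondecreasing with $\eta(t)+\theta(t)=t$.
Let $\zeta$ be a symmetric random variable, let $b\in\bR$, and put
$A=\theta(b)^2+\bE\,\eta(\zeta)^2$. Then
\begin{equation*}
 \tfrac14A\le\bE\bigl(\eta(b+\zeta)-b\bigr)^2\le5A .
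\end{equation*}
\end{Lemma}

\begin{proof}
By symmetry we may take $b\ge0$. Fix $t\ge0$ and let
$M=\max\{\theta(b),\eta(t)\}$. Evaluating $\theta+\eta$ at $\min\{b,t\}$ gives
\begin{equation}\label{eq:min}
 \min\{b,t\}\le\theta(b)+\eta(t)\le2M .
\end{equation}
Up to sign, the errors at the noise values $t$ and $-t$ are
\begin{equation*}
 e_+=\eta(b+t)-b=t-\theta(b+t),\qquad e_-=b-\eta(b-t)=t+\theta(b-t).
\end{equation*}
Since $b+t\ge\max\{b,t\}$ and $-t\le b-t\le b$, monotonicity gives
\begin{equation*}
 -\theta(b)\le e_+\le\eta(t),\qquad
 M\le e_-\le\min\{b+\eta(t),\,t+\theta(b)\}\le3M .
\end{equation*}
Hence $\frac12M^2\le\frac12(e_+^2+e_-^2)\le5M^2$. Put $t=|\zeta|$, take
expectations, and use $\frac12A\le\bE M^2\le A$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th:q}}\label{sec:end}

The function $\eta_{\lambda,j}$ is odd, and for $t\ge0$ its value is the root
$s\ge0$ of
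\begin{equation}\label{eq:root}
 s+\lambda\sigma_j^{-q/2}s^{q-1}=t .
\end{equation}
For $t>0$ this root decreases continuously and strictly from $t$ to $0$ as
$\lambda$ goes from $0$ to $\infty$. By dominated convergence, the left side of
\eqref{eq:calq} decreases in the same way from $\bE\|\Sigma^{-1/2}\vy\|_q^q$ to
$0$. The right side lies strictly between these two values, so \eqref{eq:calq}
has exactly one solution, and it is positive. As \eqref{eq:calq} is
\eqref{eq:cal} rewritten, Lemma~\ref{lem:cal} proves the first assertion.

Fix $j$, and write $a=\lambda_\self\sigma_j^{-q/2}$,
$\eta=\eta_{\lambda_\self,j}$ and $\theta(t)=t-\eta(t)$. By \eqref{eq:root},
both $\eta$ and $\theta=a\eta^{q-1}$ increase on $[0,\infty)$, so
Lemma~\ref{lem:scalar} applies. For $t\ge0$ set
\begin{equation*}
 u(t)=\min\{t,(t/a)^{1/(q-1)}\},\qquad v(t)=\min\{t,at^{q-1}\}.
\end{equation*}
The relation $\theta=a\eta^{q-1}$ gives $\eta(t)=u(m)$ and $\theta(t)=v(m)$ for
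$m=\max\{\eta(t),\theta(t)\}\in[t/2,t]$. Thus $\eta\asymp_qu$ and
$\theta\asymp_qv$ on $[0,\infty)$. With $Z=|\xi_j|/\sigma_\xi$,
\begin{equation}\label{eq:Z}
 \min\{Z,Z^{1/(q-1)}\}\le u(|\xi_j|)/u(\sigma_\xi)\le\max\{Z,Z^{1/(q-1)}\},
\end{equation}
so $\bE\,\eta(\xi_j)^2\asymp_qu(\sigma_\xi)^2$. Lemma~\ref{lem:scalar} now shows
that $\tilde\bbeta=P_{\lambda_\self}\vy$ satisfies
\begin{equation*}
 \bE(\tilde\beta_j-\beta_j^\star)^2
 \asymp_q v(|\beta_j^\star|)^2+u(\sigma_\xi)^2 ,
\end{equation*}
and the right side is the contribution of $j$ to $r_\star^2$. Summing,
$(\bE\|\tilde\bbeta-\bbeta^\star\|_2^2)^{1/2}$ lies between $c_1r_\star$ and
$C_1r_\star$ for some $c_1,C_1>0$ depending only on $q$. By
Proposition~\ref{prop:compare} and the triangle inequality in $L^2$,
\begin{equation}\label{eq:final}
 c_1r_\star-\sigma_\xi\le\bigl(\bE\|\hat\bbeta-\bbeta^\star\|_2^2\bigr)^{1/2}
 \le C_1r_\star+\sigma_\xi .
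\end{equation}
This proves \eqref{eq:conclusion} with $C'=2/c_1$.\qed

\section{Summary and Outlook}

The square root of the duality gap plays two roles: it bounds the distance
between the LSE and a penalized estimator, and, once signed, it is a Lipschitz
function that can be centered by tuning the penalty. Neither role requires
$\Psi$ to be separable or smooth. In particular,
Proposition~\ref{prop:compare} applies to every convex body with the origin in
its interior, with $\Psi$ its gauge minus $1$. Separability enters only when the
risk of the surrogate is made explicit. Like \cite{Sha26}, we do not obtain
matching bounds when $r_\star<C'\sigma_\xi$.

\appendix
\section{Proof of Theorem~\ref{th:1}}\label{app:1}

Let $H(\lambda)$ be the left side of \eqref{eq:cal1}. It is continuous and
nonincreasing, and it tends to $0$ at infinity. For $\lambda<\mu$,
\begin{equation}\label{eq:strict}
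 |\eta_\mu(t)|<|\eta_\lambda(t)|\qquad\text{whenever }\mu<|t|<\mu+R,
\end{equation}
so $H$ is strictly decreasing. The right side of \eqref{eq:cal1} lies in
$(0,H(0)]$. Hence \eqref{eq:cal1}, which is \eqref{eq:cal} rewritten, has
exactly one solution, and Lemma~\ref{lem:cal} gives the first assertion.

Let $\eta=\eta_{\lambda_\self}$ and $\theta(t)=t-\eta(t)$; both are odd and
nondecreasing. Put $A_j=\theta(\beta_j^\star)^2+\bE\,\eta(\xi_j)^2$. Since
$|\beta_j^\star|\le R$, we have
$|\theta(\beta_j^\star)|=\min\{|\beta_j^\star|,\lambda_\self\}$. Also
$\bE\,\eta(\xi_j)^2\le\sigma_\xi^2$. So the $j$th term of $r_\star^2$ lies
between $A_j$ and $A_j+\min\{|\beta_j^\star|^2,\sigma_\xi^2\}$. By
\eqref{eq:min}, with $Z=|\xi_j|/\sigma_\xi$,
\begin{equation}\label{eq:Z1}
 \min\{|\beta_j^\star|^2,\sigma_\xi^2\}\;\bE\min\{1,Z^2\}
 \le\bE\min\{|\beta_j^\star|^2,\xi_j^2\}\le2A_j .
\end{equation}
Thus $r_\star^2\asymp\sum_jA_j\asymp\bE\|P_{\lambda_\self}\vy-\bbeta^\star\|_2^2$
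by Lemma~\ref{lem:scalar}, and we conclude as in \eqref{eq:final}.\qed

\section{Proof of Remark~\ref{rem:noise}}

Besides symmetry, we used three properties of the Gaussian law.

\emph{The variance bound.} By smoothing, \eqref{eq:poincare} holds with
$C_{\mathrm P}\sigma_\xi^2$ in place of $\sigma_\xi^2$. Hence so does
Proposition~\ref{prop:compare}.

\emph{Moments.} The Poincar\'e inequality implies
$\bP(Z\ge t)\le C_0\exp(-c_0t/\sqrt{C_{\mathrm P}})$ for $Z=|\xi_j|/\sigma_\xi$
and all $t\ge0$, with absolute constants $c_0,C_0>0$; see \cite{GM83} and
\cite[Section~3.1]{Led01}. So $\bE Z^p$ is bounded in terms of $p$ and
$C_{\mathrm P}$. The Paley--Zygmund inequality gives
$\bP(Z^2\ge\frac12)\ge1/(4\bE Z^4)$. These two bounds are all that
\eqref{eq:Z}, \eqref{eq:Z1} and the uses of dominated convergence require.

\emph{Unique solvability of \eqref{eq:cal}.} As $\bP(\vy\ne\vzero)>0$, the right
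sides of \eqref{eq:calq} and \eqref{eq:cal1} are positive, and they are at most
the left sides at $\lambda=0$. So both equations have a solution.

The left side of \eqref{eq:calq} is still strictly decreasing, which gives
uniqueness. If the solution is $0$, then $\tilde\bbeta=\vy$ has risk
$N\sigma_\xi^2=r_\star^2$, and the proof ends as before.

For \eqref{eq:cal1}, note that the support of each $y_j$ is an interval.
Otherwise a smooth function of $y_j$ passing from $0$ to $1$ inside a gap would
violate the Poincar\'e inequality. This interval contains the mean
$\beta_j^\star$, and $|\beta_j^\star|\le R$. If $\mu$ is a positive solution,
then $H(\mu)>0$, so $\bP(|y_j|>\mu)>0$ for some $j$. It follows that
$\bP(\mu<|y_j|<\mu+R)>0$, and \eqref{eq:strict} rules out any smaller
solution.\qed

\end{document}
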